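# Two Heterogeneity Thresholds in Federated LQR: How Many Controllers Does a Fleet Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fleets of fully actuated linear systems with $n$ states whose state matrices differ pairwise by at most $\epsilon$ in spectral norm. Wang, Toso, Mitra and Anderson showed that a common stabilizing gain may fail to exist when $\epsilon>2$. We ask (i) *how many gains does such a fleet need?* and (ii) *how much data does an agent need to find a controller of its own?* There are two thresholds. One gain suffices for $\epsilon\le1$. For $1<\epsilon<2$ the worst-case number lies between $e^{\Omega(n)}$ and $e^{O(n\log n)}$, and for $\epsilon>2$ it is $e^{\Theta(n^2)}$. The second threshold also governs learning. For $\epsilon<2$, an agent that knows the fleet but not its own model finds a stabilizing periodic controller from $O(\log^2n)$ transitions, with cost within a dimension-free factor of optimal. For $\epsilon>2$, it can need $\Omega(n)$ transitions to avoid exponential cost. Our main tool also gives a covering theorem: every set of $n\times n$ matrices of spectral diameter $\epsilon$ is covered by $e^{O_\eta(n\log n)}$ balls of radius $(1+\eta)\epsilon/2$.

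## 1 Introduction

In the federated linear quadratic regulator (LQR) problem of Wang et al. (2026), agents with similar dynamics learn one feedback gain together. Similarity is measured pairwise: $\|A^{(i)}-A^{(j)}\|\le\epsilon$ for all $i,j$. Their Proposition 1 shows that some restriction is necessary. The scalar systems $x_{t+1}=\pm\alpha x_t+u_t$ have no common stabilizing gain once $\epsilon=2\alpha>2$.

**Motivation.** When one gain is not enough, a manufacturer can keep a catalogue of gains, or let each unit adapt after a short experiment. Both options depend on a feature of the pairwise assumption: it bounds the *diameter* of the fleet, whereas robust control needs a *radius* around a nominal model. For scalars the radius is half the diameter. For matrices it can be almost the whole diameter. This leads to three questions.

**Q1.** *Up to what heterogeneity does one gain always suffice?*

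**Q2.** *Beyond that level, how many gains are needed?*

**Q3.** *When does knowing the fleet let an agent stabilize itself with far less data than identification requires?*

**Challenges:** The fleet is an arbitrary set in dimension $n^2$. It need not have low rank, sparsity or few parameters, so volume arguments give only $e^{O(n^2)}$ gains. Lower bounds face a different difficulty. Stability is a non-convex condition, and a large non-normal gain can stabilize systems that are far apart.

**Our Contributions:**

- **Two thresholds.** The logarithm of the worst-case number of gains is $0$, then $\tilde\Theta(n)$, then $\Theta(n^2)$, with transitions at $\epsilon=1$ and $\epsilon=2$ (Theorem 2).
- **A covering theorem.** A label of $O(n\log n)$ bits places each agent within almost half the fleet's diameter of a nominal model (Theorem 1).
- **An exponential saving in data.** For $\epsilon<2$, polylogarithmically many transitions suffice, whatever the size of the fleet (Theorem 3). For every $\epsilon>2$, the worst case requires $\Theta(n)$ (Proposition 2).

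## 2 Related Work

- **Federated and multitask LQR:** Fujinami et al. (2025) remove the heterogeneity bias of Wang et al. (2026) for the average cost, and Lee and Matni (2026) do so with local updates. Stamouli et al. (2025) introduce closed-loop measures of heterogeneity. These works concern one shared gain under a smallness condition. We treat the range in which no shared gain need exist.

- **Controller coverings:** Finite families of controllers are classical in switching control (Fu and Barmish, 1986; Anderson et al., 2000). Fu (1996) obtains an exact count for one class of plants. Preiss and Sukhatme (2021) define suboptimal covering numbers and determine their order for a scalar LQR family; see also Cho et al. (2026). In Euclidean space, covering a set by balls of its own diameter can require exponentially many balls in the ambient dimension (Bourgain and Lindenstrauss, 1991). For the spectral norm, we know of no earlier bound of the form $e^{o(n^2)}$ in the setting of Theorem 1.

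- **Learning to stabilize:** Chen and Hazan (2021) prove that black-box control can incur cost exponential in $n$. Proposition 2 adapts their distance-to-span argument to reach the constant $2$. The guarantees of Hu et al. (2022) depend on the number of unstable modes. Amsel et al. (2025) approximate a matrix from a known family in Frobenius norm, with query counts that depend on the family's size. Theorem 3 depends on neither quantity.

- **Techniques:** Lemma 1 is a quadratic case of Ilmanen's (1993) insertion lemma, built from a convex envelope as in Azagra et al. (2018). We also use Gaussian interpolation (Price, 1958), Maurey's sampling method (Pisier, 1981), the step sizes of the Frank–Wolfe method, stagewise training (Ross and Bagnell, 2010), and symmetrization (Vapnik and Chervonenkis, 1971).

## 3 Notation

We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\rho(X)$ for the spectral radius. Also, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[M]=\{1,\dots,M\}$. Logarithms are natural, and $n\ge2$.

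## 4 Problem Setup

An agent with state matrix $A\in\mathbb R^{n\times n}$ has dynamics and cost

$$x_{t+1}=Ax_t+u_t,\qquad x_0\sim\mathcal N(0,I),\qquad C_A=\mathbb E\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right),$$

where $Q,R\succ0$. A common input matrix $B$ of full row rank reduces to this case through $K\mapsto B^\dagger K$, with changed cost constants. A gain $K$ *stabilizes* $A$ if $\rho(A-K)<1$. The first stage alone shows that the optimal cost satisfies $C_A^*\ge n\sigma_{\min}(Q)$.

**Definition 1.** An *$\epsilon$-fleet* is a nonempty compact set $\mathcal A\subset\mathbb R^{n\times n}$ with $\|A-A'\|\le\epsilon$ for all $A,A'\in\mathcal A$. Let $N(\mathcal A)$ be the smallest size of a set of gains containing a stabilizing gain for every $A\in\mathcal A$. Let $N_n(\epsilon)$ be the supremum of $N(\mathcal A)$ over $\epsilon$-fleets.

Infinite fleets include, for example, finitely many agents whose models are known only approximately. Throughout, $\epsilon>0$ and

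$$r:=\frac\epsilon2,\qquad\gamma:=1-r^2,\qquad a:=\max_{A\in\mathcal A}\|A\|,\qquad\kappa:=\frac{\|Q\|+(a+3)^2\|R\|}{\sigma_{\min}(Q)}.$$

**Learning protocol:** The learner knows $\mathcal A$ but not its own $A\in\mathcal A$. One *transition* reveals $Ax+u$ for one pair $(x,u)$. Our lower bound allows arbitrary adaptive pairs. Our algorithm uses only closed-loop rollouts from $x_0\sim\mathcal N(0,I)$.

## 5 Necessity of the Two Thresholds

**Proposition 1.** *Fix $\epsilon>1$ with $\epsilon\ne2$. For all large $n$, there is an $\epsilon$-fleet of $M$ agents in which every gain stabilizes fewer than $3n^2$ agents, where*

1. *$M\ge\exp((\epsilon-1)^2n/1960)$ if $1<\epsilon<2$;*
2. *$M\ge\exp(c_\epsilon n^2)$, for some $c_\epsilon>0$, if $\epsilon>2$.*

**Proposition 2.** *Let $\epsilon>2$, and let $\mathcal A=\{rO:O^\top O=I\}$. Suppose $T:=\lfloor(1-2/\epsilon)n/8\rfloor\ge1$. Consider any randomized learner that observes at most $T$ transitions and then deploys a causal policy, possibly nonlinear and adaptive. For some $A\in\mathcal A$, with probability at least $1-r^{-T/2}$, its cost satisfies*

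$$C_A\ge\sigma_{\min}(Q)\,r^{T/2}.$$

## 6 The Algorithm

The server summarizes the fleet by a map from $\mathbb R^{2n}$ to gains. Fix $A_\circ\in\mathcal A$. For $z=(x,y)\in\mathbb R^{2n}$, define

$$f_A(z)=\epsilon|z|^2+y^\top(A-A_\circ)x,\qquad g=\Big(\max_{A\in\mathcal A}f_A^*\Big)^*,$$

where $f^*(p)=\sup_z\{p^\top z-f(z)\}$ is the convex conjugate. The *gain map* is

$$\mathsf K(z)=A_\circ+\nabla^2_{yx}g(z),\qquad(\nabla^2_{yx}g)_{ij}=\partial_{y_i}\partial_{x_j}g.$$

Lemma 1 shows that the Hessian exists almost everywhere. Elsewhere we set $\mathsf K=A_\circ$.

We evaluate this map at random points of the form

$$w=\left(x,\ sy+\sqrt{1-s^2}\,y'\right)+\tau\xi,\tag{1}$$

where $s\sim\mathrm{Unif}[-1,1]$ and $\xi\sim\mathcal N(0,I_{2n})$ are drawn independently of everything else.

> **Algorithm 1** (for $\epsilon<2$ and failure probability $\delta\in(0,1)$)
>
> Set $\theta=1-\gamma/2$, $J=\lceil192/\gamma\rceil$, $h=\lceil(2/\gamma)\log(16n/\delta)\rceil$ and $\tau^2=\gamma\theta^h/4$.
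>
> For $t=0,\dots,h-1$:
>
> 1. Set $L_0=A_\circ$.
> 2. For $j=0,\dots,J-1$:
>    - Run two fresh independent rollouts $(x_i)$ and $(x_i')$ of length $t+1$, with successive gains $K_0,\dots,K_{t-1},L_j$.
>    - Form $w$ by (1) from $x=x_t$, $y=x_{t+1}/r$ and $y'=x'_{t+1}/r$.
>    - Set $L_{j+1}=(1-\alpha_j)L_j+\alpha_j\mathsf K(w)$, where $\alpha_j=2/(j+2)$.
> 3. Set $K_t=L_J$.
>
> Return the policy $u_t=-K_{t\bmod h}\,x_t$.

**Algorithm description:** Stage $t$ finds a gain that contracts, in mean square, the state distribution left by the earlier stages. Each update uses only three observed vectors, but the gain map can turn them into a full-rank correction.

## 7 Background

We use four standard facts.

**Fact 1** (Rockafellar and Wets, 1998, Proposition 12.60). The conjugate of a finite $\mu$-strongly convex function is convex and differentiable, with $\mu^{-1}$-Lipschitz gradient.

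**Fact 2** (matrix Bernstein; Tropp, 2012). Let $Z_1,\dots,Z_k$ be independent, centered $n\times n$ matrices with $\|Z_i\|\le b$. For $0<t\le1$,

$$\mathbb P\Big(\Big\|\frac1k\sum_iZ_i\Big\|>tb\Big)\le2ne^{-kt^2/3}.$$

**Fact 3** (Schur–Cohn). A real monic polynomial of degree $n$ has all its roots in the open unit disk exactly when its Schur–Cohn matrix is positive definite. This is a symmetric $n\times n$ matrix whose entries have degree at most two in the coefficients.

**Fact 4** (Warren's bound; see Goldberg and Jerrum, 1995). Any $m\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDm/d)^d$ sign vectors in $\{-,0,+\}^m$.

## 8 Main Results

A fleet may have no matrix within distance $r$ of all its members. It does have a nonlinear substitute for one.

**Lemma 1** (Nonlinear center). *The function $g$ is convex, $\nabla g$ is $3\epsilon$-Lipschitz, and for all $A\in\mathcal A$ and all $z$,*

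$$f_A(z)-r|z|^2\le g(z)\le f_A(z),\qquad\|\mathsf K(z)-A_\circ\|\le3r.$$

Against any one Gaussian test, this substitute produces a matrix that behaves like a center of radius $r$.

**Lemma 2** (Gaussian linearization). *Let $(x,y)$ be centered and jointly Gaussian, possibly degenerate. Let $y'$ be an independent copy of $y$, and define $w$ by (1) with $\tau>0$. For every $A\in\mathcal A$,*

$$\big\langle A-\mathbb E\,\mathsf K(w),\ \mathbb E\,yx^\top\big\rangle\le\frac r2\left(\mathbb E|x|^2+\mathbb E|y|^2+2n\tau^2\right).$$

### 8.1 Model-based setting

**Theorem 1** (Covering at half the diameter). *There is a universal constant $C$ such that, for $0<\eta\le1$, every $\epsilon$-fleet is covered by at most*

$$\exp\left(C\eta^{-2}\log(2/\eta)\,n\log n\right)$$

*closed spectral-norm balls of radius $(1+\eta)\epsilon/2$.*

The factor $1/2$ is optimal. By volume, covering a ball of diameter $\epsilon$ at radius $(1-\eta)\epsilon/2$ takes at least $(1-\eta)^{-n^2}$ balls.

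The theorem also applies without full actuation. Suppose the pairs $(A^{(i)},B^{(i)})$ have at most $n$ inputs and pairwise heterogeneity $(\epsilon_1,\epsilon_2)$. Apply it to the state matrices and to the zero-padded input matrices. This gives $e^{O_\eta(n\log n)}$ groups, each within $(1+\eta)\epsilon_1/2$ and $(1+\eta)\epsilon_2/2$ of one nominal pair.

**Theorem 2** (Number of gains). *Fix $\epsilon>0$. There are constants $c_\epsilon,C_\epsilon>0$ such that the following hold, with the lower bounds valid for all large $n$.*

1. *If $\epsilon\le1$, then $N_n(\epsilon)=1$.*
2. *If $1<\epsilon<2$, then*
$$\frac{(\epsilon-1)^2}{2000}\,n\le\log N_n(\epsilon)\le C_\epsilon\,n\log n.$$
*The gains in the upper bound give every agent cost at most $(4\kappa/\gamma)C_A^*$.*
3. *If $\epsilon>2$, then $c_\epsilon n^2\le\log N_n(\epsilon)\le n^2\log(1+4\epsilon)$.*

**Main Takeaways:** For scalar systems, one gain suffices throughout $\epsilon<2$. In high dimension that guarantee ends at $1$. The constant $2$ of Wang et al. marks a second transition. Below it, an agent's gain can be specified by $O(\log n)$ bits per *state*. Above it, the worst case requires a constant number of bits per *matrix entry*.

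### 8.2 Model-free setting

**Theorem 3** (Learning below the second threshold). *Let $\mathcal A$ be an $\epsilon$-fleet with $\epsilon<2$, and let $A\in\mathcal A$. Algorithm 1 uses $O(\gamma^{-2}\log(n/\delta))$ rollouts and $O(\gamma^{-3}\log^2(n/\delta))$ transitions. With probability at least $1-\delta$, its policy is exponentially stabilizing and*

$$C_A\le\frac{11\kappa}{\gamma\delta}\,C_A^*.$$

**Discussion:** If $\mathcal A$ has interior points, identifying $A$ takes $n$ transitions in the worst case, and $n$ always suffice. Theorem 3 and Proposition 2 thus show that the data requirement jumps from $O(\log^2n)$ to $\Theta(n)$ at $\epsilon=2$.

For $\epsilon<\sqrt2$, Jung's theorem applied to $\{Ax:A\in\mathcal A\}$ already gives a *nonlinear* stabilizing feedback without data. Theorem 3 returns a linear policy and reaches the threshold beyond which even nonlinear adaptive policies incur exponential cost.

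## 9 Conclusions and Future Work

Pairwise heterogeneity has two critical values for fully actuated fleets. At $1$, a common gain stops being guaranteed. At $2$, both the size of the catalogue and the data requirement change order.

A factor $\log n$ remains between the bounds in Theorem 2(2), and we do not determine the behavior at $\epsilon=2$ exactly. Theorem 3 assumes noiseless transitions and a known fleet, and it returns a periodic gain. We make no claim about privacy or about the cost of evaluating $\mathsf K$. Whether a static gain can be learned from polylogarithmically many transitions is open.

## A Appendix

### A.1 Appendix Roadmap

Section A.2 establishes the properties of the gain map. Section A.3 proves the two lower bounds and is independent of A.2. Sections A.4 and A.5 prove the main theorems.

### A.2 The gain map

#### A.2.1 Proof of Lemma 1

Since $\|A-A_\circ\|\le\epsilon$, the Hessian of $f_A$ lies between $\epsilon I$ and $3\epsilon I$. Hence each $f_A^*$ is $(3\epsilon)^{-1}$-strongly convex, and so is the finite function $F=\max_Af_A^*$. By Fact 1, $g=F^*$ is convex with $3\epsilon$-Lipschitz gradient. Conjugating $F\ge f_A^*$ gives $g\le f_A$.

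The quadratic $q_A(z)=f_A(z)-r|z|^2$ is convex, because $2r=\epsilon$. For every $A'\in\mathcal A$,

$$f_A(z)-f_{A'}(z)=y^\top(A-A')x\le\epsilon|x||y|\le r|z|^2.$$

Thus $q_A\le f_{A'}$ for all $A'$. It follows that $q_A^*\ge F$, and so $q_A=q_A^{**}\le g$.

By Rademacher's theorem, $\nabla^2g$ exists almost everywhere, and there $0\preceq\nabla^2g\preceq6rI$. The matrix $\nabla^2_{yx}g$ is an off-diagonal block of $\nabla^2g-3rI$, which has norm at most $3r$. ∎

#### A.2.2 Proof of Lemma 2

Put $G=\mathbb E\,yx^\top$ and $v=\mathbb E|x|^2+\mathbb E|y|^2+2n\tau^2$. Given $s$, the vector $w$ is centered Gaussian with covariance

$$\begin{pmatrix}\mathbb E\,xx^\top&sG^\top\\sG&\mathbb E\,yy^\top\end{pmatrix}+\tau^2I\ \succeq\ \tau^2I.$$

This covariance has trace $v$ for every $s$. Its density $p_s$ satisfies $\partial_sp_s=\sum_{i,j}G_{ij}\partial_{y_i}\partial_{x_j}p_s$, as one checks by Fourier transform.

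Let $\phi(s)=\int g\,p_s$. Since $\nabla g$ is Lipschitz, we may integrate by parts twice to get $\phi'(s)=\langle\int(\nabla^2_{yx}g)\,p_s,\,G\rangle$. Averaging over $s\in[-1,1]$ gives

$$\langle\mathbb E\,\mathsf K(w)-A_\circ,G\rangle=\tfrac12\big(\phi(1)-\phi(-1)\big).\tag{2}$$

Also, $\int f_A\,p_s=\epsilon v+s\langle A-A_\circ,G\rangle$. Lemma 1 therefore gives

$$\phi(1)\ge\epsilon v+\langle A-A_\circ,G\rangle-rv,\qquad\phi(-1)\le\epsilon v-\langle A-A_\circ,G\rangle.$$

So the right side of (2) is at least $\langle A-A_\circ,G\rangle-rv/2$. ∎

### A.3 The lower bounds

#### A.3.1 Auxiliary Lemmas

Fix $\lambda>1$. Let $O$ be a Haar-distributed $k\times k$ orthogonal matrix, and put $\ell=\lfloor(1-1/\lambda)k/4\rfloor$.

Call a sequence $v_0,v_1,\ldots\in\mathbb R^k$ *adapted* if each $v_t$ is measurable with respect to $\mathcal F_t=\sigma(\omega,Ov_0,\dots,Ov_{t-1})$, where $\omega$ is independent of $O$. Write

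$$\mathcal V_t=\operatorname{span}(v_0,\dots,v_{t-1}),\qquad d_t=\operatorname{dist}(v_t,\mathcal V_t).$$

**Lemma 3** (Escape from the explored subspace). *Suppose the sequence is adapted, $t\le\ell-1$, $d_t>0$ almost surely, and $v_{t+1}-\lambda Ov_t$ is $\mathcal F_t$-measurable. For every integer $1\le p\le\ell$,*

$$\mathbb E\left[(d_t/d_{t+1})^p\mid\mathcal F_t\right]\le\lambda^{-p/2}.$$

*In particular, $d_{t+1}>0$ almost surely.*

*Proof.* Condition on $\mathcal F_t$. By Haar invariance, applied one query at a time, $O$ is uniform among orthogonal maps with the observed restriction to $\mathcal V_t$.

Write $v_t=v+d_te$, with $v\in\mathcal V_t$ and $e\perp\mathcal V_t$ a unit vector. Then $v_{t+1}=c+\lambda d_tOe$, where $c$ is known and $Oe$ is uniform on the unit sphere of $(O\mathcal V_t)^\perp$.

The subspace $W=(\mathcal V_{t+1}+O\mathcal V_t+\mathbb Rc)^\perp$ is also known. Its dimension is at least $k-2t-2\ge k-2\ell$. With $P_W$ the orthogonal projection onto $W$,

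$$d_{t+1}\ge|P_Wv_{t+1}|=\lambda d_t|P_WOe|.\tag{3}$$

Represent $Oe$ as $\zeta/|\zeta|$, with $\zeta$ standard Gaussian in $(O\mathcal V_t)^\perp\supset W$. Independence of length and direction, followed by Jensen's inequality, gives

$$\mathbb E|P_W\zeta|^{-p}=\mathbb E|\zeta|^{-p}\;\mathbb E|P_WOe|^{-p}\ge k^{-p/2}\,\mathbb E|P_WOe|^{-p}.$$

The inverse moments of the chi-squared law give

$$\big(\mathbb E|P_W\zeta|^{-p}\big)^2\le\mathbb E|P_W\zeta|^{-2p}=\prod_{i=1}^p\frac1{\dim W-2i}\le(k-4\ell)^{-p}\le(\lambda/k)^p.$$

Thus $\mathbb E|P_WOe|^{-p}\le\lambda^{p/2}$, and (3) finishes the proof. ∎

**Lemma 4** (A fixed gain rarely stabilizes). *Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\beta>0$. Independently of $O$, draw $b\sim\mathcal N(0,I_k/k)$ conditioned on $|b|\le2$. Set $A=U(\lambda O+\beta e_1b^\top)U^\top$. For every gain $K$,*

$$\mathbb P\big(\rho(A-K)<1\big)\le\tfrac43\,(n^{3/2}/\beta)^\ell\,\lambda^{-\ell(\ell-1)/4}.$$

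*Proof.* The conditioning event has probability at least $3/4$. We therefore drop the conditioning at the price of a factor $4/3$.

Put $X=A-K$, $Y=\lambda UOU^\top-K$, $z_j=Y^jUe_1$ and $v_j=U^\top z_j$. Since $z_{j+1}=\lambda UOv_j-Kz_j$, each $z_j$ is $\mathcal F_j$-measurable. So is $v_{j+1}-\lambda Ov_j=-U^\top Kz_j$. As $d_0=1$, Lemma 3 and the tower property give

$$\mathbb E\prod_{j=0}^{\ell-1}d_j^{-1}=\mathbb E\prod_{i=0}^{\ell-2}(d_i/d_{i+1})^{\ell-1-i}\le\lambda^{-\ell(\ell-1)/4}.\tag{4}$$

Now condition on $O$. For small $s$, the matrix determinant lemma gives

$$\det(I-sX)=\det(I-sY)\Big(1-\beta\sum_{j\ge0}(b^\top v_j)s^{j+1}\Big).$$

Let $b_0,\dots,b_{\ell-1}$ be the coordinates of $b$ along the Gram–Schmidt orthonormalization of $v_0,\dots,v_{\ell-1}$. They are independent $\mathcal N(0,1/k)$ variables. Taking logarithms and comparing coefficients of $s^{j+1}$ shows that

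$$\frac{\operatorname{tr}X^{j+1}}{j+1}=\beta d_jb_j+\psi_j(b_0,\dots,b_{j-1}),\qquad0\le j<\ell,$$

for polynomials $\psi_j$ whose coefficients do not depend on $b$.

If $\rho(X)<1$, then $|\operatorname{tr}X^{j+1}|\le n$ for every $j$. Given the earlier coordinates, this confines $b_j$ to an interval of length at most $2n/(\beta d_j)$. Such an interval has probability at most $n^{3/2}/(\beta d_j)$. Multiply over $j$ and apply (4). ∎

**Lemma 5** (All gains at once). *Let $A_1,A_2,\dots$ be i.i.d., with $\mathbb P(\rho(A_1-K)<1)\le p$ for every $K$. Suppose $M\ge100n$ and $M^2p\le1/2$. With probability at least $7/8$, every gain stabilizes fewer than $3n^2$ of $A_1,\dots,A_M$.*

*Proof.* Draw $M^2$ matrices and put $I_K=\{i\in[M^2]:\rho(A_i-K)<1\}$. By Fact 3 and Sylvester's criterion, each membership is decided by the signs of $n$ polynomials in $K$ of degree at most $2n^2$. By Fact 4, there are at most $\Pi=(16enM^2)^{n^2}$ distinct sets $I_K$.

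Stability is an open condition, so it suffices to consider rational gains. Define two events:

- $\mathcal E$: some $K$ has $|I_K\cap[M]|\ge3n^2$.
- $\mathcal E'$: some $K$ has $|I_K|\ge3n^2$ and $I_K\subset[M]$.

On $\mathcal E$, choose a witness using only $A_1,\dots,A_M$. With conditional probability at least $1-M^2p\ge1/2$, it stabilizes none of the other matrices. Hence $\mathbb P(\mathcal E)\le2\mathbb P(\mathcal E')$.

By exchangeability, we may replace $[M]$ in $\mathcal E'$ by an independent uniform $M$-subset of $[M^2]$. This subset contains a given set of at least $3n^2$ indices with probability at most $M^{-3n^2}$. Therefore

$$\mathbb P(\mathcal E)\le2\Pi M^{-3n^2}=2(16en/M)^{n^2}\le2^{1-n^2}\le\tfrac18.\qquad∎$$

#### A.3.2 Proof of Proposition 1

If $\lambda$ and $\beta$ are fixed and $k$ is proportional to $n$, the bound in Lemma 4 is at most $e^{-cn^2}$ for some $c>0$ and all large $n$.

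**The case $\epsilon>2$.** Take $k=n$, $U=I$, $\beta=(r-1)/3$ and $\lambda=1+\beta$. Each matrix in Lemma 4 has norm at most $1+3\beta=r$, so any sample is an $\epsilon$-fleet. Apply Lemma 5 with $M=\lceil e^{cn^2/3}\rceil$.

**The case $1<\epsilon<2$.** Take

$$\beta=\frac{\epsilon-1}7,\qquad\lambda=1+\beta,\qquad k=\left\lfloor\frac{\beta^2n}{80}\right\rfloor,\qquad M=\left\lceil e^{\beta^2n/40}\right\rceil.$$

Draw independent matrices $A_i=U_iD_iU_i^\top$ as in Lemma 4, where each $U_i$ is itself uniformly random and $\|D_i\|\le1+3\beta$. Lemma 4 holds conditionally on $U_i$, so Lemma 5 applies for large $n$.

It remains to bound the diameter. For fixed unit vectors $u,v$ and $i\ne j$, the spherical tail bound gives

$$\mathbb P\big(|\langle U_iu,U_jv\rangle|>\beta/2\big)\le2e^{-\beta^2n/8}.$$

The unit sphere in $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. A spectral norm is at most twice the largest absolute value of the bilinear form on this net. Hence

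$$\mathbb P\big(\|U_i^\top U_j\|>\beta\big)\le2\cdot9^{2k}e^{-\beta^2n/8}\le2e^{-\beta^2n/16}.$$

Since $M^2e^{-\beta^2n/16}\to0$, with probability tending to one all pairs satisfy $\|U_i^\top U_j\|\le\beta$. On that event,

$$\|A_i-A_j\|\le\big\|[U_i\ \ U_j]\big\|^2\max\{\|D_i\|,\|D_j\|\}\le(1+\beta)(1+3\beta)\le\epsilon.$$

For large $n$, this event and the conclusion of Lemma 5 hold together with positive probability. ∎

#### A.3.3 Proof of Proposition 2

Draw $A=rO$ with $O$ Haar-distributed. We use Lemma 3 with $k=n$ and $\lambda=r$, so that $2\le2T\le\ell$.

We may assume the learner makes exactly $T$ queries, at states $v_0,\dots,v_{T-1}$. Let $v_{T+t}=x_t$ be the deployed trajectory. Put $x_0$ and all of the learner's randomness into $\omega$. The sequence is then adapted, and $v_{T+t+1}-rOv_{T+t}=u_t$ is $\mathcal F_{T+t}$-measurable.

Since $x_0$ is independent of $\mathcal V_T$ and $n\ge8T$, we have $\mathbb E\,d_T^{-2}\le1/(n-T-2)\le1$. Applying Lemma 3 with $p=2$ at times $T,\dots,2T-1$ gives

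$$\mathbb E|x_T|^{-2}\le\mathbb E\,d_{2T}^{-2}\le r^{-T}.$$

Given $O$ and the training phase, $C_A$ is at least $\sigma_{\min}(Q)$ times the conditional mean of $|x_T|^2$. Jensen's inequality yields $\mathbb E[\sigma_{\min}(Q)/C_A]\le r^{-T}$. By Markov's inequality,

$$\mathbb P\big(C_A<\sigma_{\min}(Q)r^{T/2}\big)\le r^{-T/2}.$$

This holds on average over $O$, and hence for some fixed $O$. ∎

### A.4 The model-based setting

#### A.4.1 Proof of Theorem 1

**Outline:** We show that the fleet is close to a convex set of averages of $\mathsf K$, and that this set has a small net.

Put $\alpha=\eta/9$ and $\Lambda=(5/\alpha^2)^n$. Let $\mathcal B\subset\mathbb R^{2n}$ be the centered ball of radius $\sqrt{3/\alpha}$, and let $\mu$ be the uniform probability measure on it. Define the bounded convex set

$$\mathcal H=\Big\{\int\mathsf K\,d\nu:\ \nu\text{ is a probability measure with }\nu\le\Lambda\mu\Big\}.$$

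**Step 1: every $A\in\mathcal A$ is within $(1+7\alpha)r$ of $\mathcal H$.**

Let $G$ have nuclear norm one, with singular value decomposition $\sum_i\sigma_iu_iv_i^\top$. For independent standard Gaussians $\zeta_i$, put

$$x=\sum_i\sqrt{\sigma_i}\,\zeta_iv_i,\qquad y=\sum_i\sqrt{\sigma_i}\,\zeta_iu_i.$$

Then $\mathbb E\,yx^\top=G$ and $\mathbb E|x|^2=\mathbb E|y|^2=1$. Form $w$ by (1) with $\tau^2=\alpha/n$. Lemma 2 gives

$$\langle A-\mathbb E\,\mathsf K(w),G\rangle\le(1+\alpha)r.$$

Since $\mathbb E|w|^2=2+2\alpha\le3$, Markov's inequality gives $\mathbb P(w\notin\mathcal B)\le\alpha$. The density of $w$ is at most $(2\pi\tau^2)^{-n}$. Therefore the law $\nu$ of $w$ conditioned on $\mathcal B$ satisfies

$$\frac{d\nu}{d\mu}\le\frac1{1-\alpha}\Big(\frac n{2\pi\alpha}\Big)^n\frac{(3\pi/\alpha)^n}{n!}\le\frac98\Big(\frac{3e}{2\alpha^2}\Big)^n\le\Lambda.$$

Thus $H=\int\mathsf K\,d\nu$ belongs to $\mathcal H$. Any two values of $\mathsf K$ differ by at most $6r$, so $\|H-\mathbb E\,\mathsf K(w)\|\le6\alpha r$. Consequently $\langle A-H,G\rangle\le(1+7\alpha)r$.

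Such an $H$ exists for every $G$ of nuclear norm one. The nuclear norm is dual to the spectral norm and $\mathcal H$ is convex, so the separation theorem gives $\operatorname{dist}(A,\mathcal H)\le(1+7\alpha)r$.

**Step 2: $\mathcal H$ has a small $2\alpha r$-net.**

Let $k=\lceil108\alpha^{-2}\log(4n)\rceil$. For $H=\int\mathsf K\,d\nu\in\mathcal H$, define

$$\Omega_H=\Big\{(w_1,\dots,w_k)\in\mathcal B^k:\ \Big\|\frac1k\sum_i\mathsf K(w_i)-H\Big\|\le\alpha r\Big\}.$$

Fact 2, with $b=6r$ and $t=\alpha/6$, gives $\nu^{\otimes k}(\Omega_H)\ge1/2$. Hence $\mu^{\otimes k}(\Omega_H)\ge\Lambda^{-k}/2$.

If $\|H-H'\|>2\alpha r$, then $\Omega_H$ and $\Omega_{H'}$ are disjoint. A subset of $\mathcal H$ with all pairwise distances above $2\alpha r$ therefore has at most $2\Lambda^k$ elements. A maximal such subset is a $2\alpha r$-net.

By Step 1, every $A\in\mathcal A$ is within $(1+9\alpha)r=(1+\eta)\epsilon/2$ of this finite net. Finally, $\log(2\Lambda^k)=O(\eta^{-2}\log(2/\eta)\,n\log n)$. ∎

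#### A.4.2 Proof of Theorem 2

**Part 1.** Let $d=n^2$. Any $d+1$ members of $\mathcal A$ lie within $d\epsilon/(d+1)<1$ of their mean. By Helly's theorem, the closed balls of this radius around all members have a common point $K$. Then $\rho(A-K)\le\|A-K\|<1$ for all $A\in\mathcal A$.

**Lower bounds in parts 2 and 3.** The fleets of Proposition 1 need at least $M/(3n^2)$ gains. This gives both bounds for large $n$.

**Upper bound in part 2.** Apply Theorem 1 with $\eta=(2-\epsilon)/(2\epsilon)$, and use the centers as gains. Each agent has a gain with $\|A-K\|\le q:=(1+r)/2<1$, and so $\|K\|\le a+1$. Since $1-q^2\ge(1-r)/2\ge\gamma/4$,

$$C_A\le\frac{n\left(\|Q\|+(a+1)^2\|R\|\right)}{1-q^2}\le\frac{4\kappa}\gamma\,C_A^*.$$

**Upper bound in part 3.** The fleet lies in a ball of radius $\epsilon$. By volume comparison, this ball has a $1/2$-net of size at most $(1+4\epsilon)^{n^2}$. Use the net as the set of gains. ∎

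### A.5 The model-free setting

#### A.5.1 Proof of Theorem 3

The algorithm runs $2Jh$ rollouts of length at most $h$, which gives the stated counts. Put $\Phi_0=I$ and $\Phi_{t+1}=(A-K_t)\Phi_t$.

**Progress in one stage.** Condition on the stages before $t$, and write

$$E_j=(A-L_j)\Phi_t,\qquad b=r^2\left(\|\Phi_t\|_F^2+2n\tau^2\right).$$

Given $L_j$, the pair $x=\Phi_tx_0$, $y=E_jx_0/r$ is centered Gaussian with $\mathbb E\,yx^\top=E_j\Phi_t^\top/r$. The vector $y'$ is an independent copy of $y$.

Let $Z=(A-\mathsf K(w))\Phi_t$. Lemma 2, multiplied by $r$, gives

$$\mathbb E\big[\langle Z,E_j\rangle\mid L_j\big]\le\tfrac12\left(b+\|E_j\|_F^2\right).$$

Lemma 1 gives $\|A-\mathsf K(w)\|\le5r$, so $\|Z\|_F^2\le25b$. Expanding the square of $E_{j+1}=(1-\alpha_j)E_j+\alpha_jZ$ yields

$$\mathbb E\big[\|E_{j+1}\|_F^2\mid L_j\big]\le(1-\alpha_j)\|E_j\|_F^2+\alpha_jb+24\alpha_j^2b.$$

Thus $e_j:=\mathbb E\|E_j\|_F^2-b$ satisfies $e_{j+1}\le(1-\alpha_j)e_j+24\alpha_j^2b$. Since $\alpha_0=1$, we have $e_1\le24b$. Induction, using $(j+1)(j+3)\le(j+2)^2$, gives $e_j\le96b/(j+2)$ for $j\ge1$.

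In particular, $e_J\le\gamma b/2$. Since $E_J=\Phi_{t+1}$ and $r^2(1+\gamma/2)\le\theta$,

$$\mathbb E\big[\|\Phi_{t+1}\|_F^2\mid\Phi_t\big]\le\theta\left(\|\Phi_t\|_F^2+2n\tau^2\right).$$

**Stability and cost.** Iterating, for $t\le h$,

$$\mathbb E\|\Phi_t\|_F^2\le n\theta^t+\frac{2n\tau^2}{1-\theta}=n\theta^t+n\theta^h\le2n\theta^t.$$

Hence $\mathbb E\|\Phi_h\|_F^2\le\delta/8$ and $\mathbb E\sum_{t<h}\|\Phi_t\|_F^2\le4n/\gamma$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\Phi_h\|\le\frac12\qquad\text{and}\qquad\sum_{t<h}\|\Phi_t\|_F^2\le\frac{8n}{\gamma\delta}.$$

Under the periodic policy, $x_{mh+t}=\Phi_t\Phi_h^mx_0$ for $0\le t<h$. On the event above, the closed loop is therefore exponentially stable, and

$$\sum_{t\ge0}\mathbb E_{x_0}|x_t|^2\le\frac43\cdot\frac{8n}{\gamma\delta}\le\frac{11n}{\gamma\delta}.$$

Each $K_t$ is a convex combination of values of $\mathsf K$, so $\|K_t\|\le a+3$. The stage cost is thus at most $\kappa\,\sigma_{\min}(Q)|x_t|^2$. Together with $C_A^*\ge n\sigma_{\min}(Q)$, this proves the cost bound. ∎
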